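# A Compact Convex Hull Is Not Enough: Inapproximability of the Graves-Lai Problem for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuvelier, Combes and Gourdin solve the Graves-Lai problem of Gaussian combinatorial semi-bandits in polynomial time, given a compact description of the convex hull of the decisions and a routine for budgeted linear maximization. We show that this routine cannot be dispensed with. Even with a polynomial-size extended formulation of the convex hull and mean rewards in $\{0,1\}$, the optimal regret constant is NP-hard to approximate within any polylogarithmic factor. It remains NP-hard to compute, and as hard to approximate as densest $k$-subgraph, for totally unimodular systems and for stable sets of bipartite graphs.

## 1 Introduction

We study the cost of computing optimal exploration in combinatorial semi-bandits. In each round a learner picks $x$ in a set $\mathcal X\subset\{0,1\}^d$, earns a noisy reward of mean $\theta^\top x$, and observes the items it picked. The best asymptotic regret is $C(\theta)\ln T$, where $C(\theta)$ is the value of the Graves-Lai problem [13, 7]. Solutions of this problem drive asymptotically optimal algorithms such as OSSB [6].

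For matroids, $C(\theta)$ has a closed form [22]. Cuvelier, Combes and Gourdin [8] gave a general polynomial-time algorithm, GLPG. It needs linear maximization over $\mathcal X$, a compact linear description of $\operatorname{conv}(\mathcal X)$, and exact or approximate linear maximization under one budget constraint. The last requirement has to be checked structure by structure. One might hope that it is redundant, since adding one row to a compact linear program leaves it compact.

The usual lower bounds for nonlinear or budgeted objectives over tractable sets conceal a few special feasible sets among many ordinary ones, typically behind an oracle [17, 5, 9]. They do not settle this question, because GLPG is handed an explicit linear program for $\operatorname{conv}(\mathcal X)$.

**Our contribution.** We prove that the guarantee of [8] fails without the budget routine, under standard complexity assumptions.

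- Given a compact extended formulation, $C(\theta)$ is NP-hard to approximate within $(\ln d)^c$ for every $c$. It is quasi-NP-hard within $2^{(\ln d)^\gamma}$ for every $\gamma<1$. The proof is self-contained and does not use the PCP theorem.
- Given a totally unimodular description without auxiliary variables, computing $C(\theta)$ is NP-hard, and approximating it is as hard as approximating densest $k$-subgraph.
- The polylogarithmic gap extends to the regret of every policy whose total running time is polynomial in $d$ and $\ln T$.

We know of no earlier hardness result for the Graves-Lai problem under a compact description of the convex hull.

Section 2 presents the model and Section 3 the Graves-Lai problem. Section 4 states the main results and the steps of their proofs, and Section 5 concludes. The result on policies is in Section 6, and complete proofs are in Section 7.

## 2 Model

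### 2.1 Gaussian Semi-Bandits

The model is that of [8]. In round $t$ the learner selects $x(t)\in\mathcal X$, and an independent vector $Y(t)\sim\mathcal N(\theta,\frac12I_d)$ is drawn. The learner earns $Y(t)^\top x(t)$ and sees $Y_i(t)$ whenever $x_i(t)=1$. The gaps and the regret are
$$\Delta_x=\max_{y\in\mathcal X}\theta^\top y-\theta^\top x,\qquad R(T,\theta)=\mathbb E\sum_{t=1}^T\Delta_{x(t)}.$$
For a nonnegative vector $v$, we write $|v|$ for the sum of its entries and $\|v\|$ for its Euclidean norm.

### 2.2 Optimization Problems

Linear maximization, $P_{LM}$, asks for a maximizer of $a^\top x$ over $\mathcal X$. Budgeted linear maximization, $P_{BLM}$, adds one linear inequality on $x$. A linear program for $\operatorname{conv}(\mathcal X)$ solves $P_{LM}$, but gives only a relaxation of $P_{BLM}$.

## 3 Graves-Lai Formulation

Let $\mathcal I$ be the set of items that lie in no optimal decision. For $\alpha\in\mathbb R_+^{\mathcal X}$, put $w_i=\sum_x\alpha_xx_i$. Then $C(\theta)$ is the value of
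$$\text{minimize }\sum_{x\in\mathcal X}\alpha_x\Delta_x\quad\text{subject to}\quad\sum_{i\in\mathcal I:\,x_i=1}\frac1{w_i}\le\Delta_x^2\quad\forall x\in\mathcal X.\tag{$P_{GL}$}$$

We say that an algorithm has **ratio $K$** if it returns a number $\hat C$ with
$$C(\theta)\le\hat C\le K\,C(\theta)+1.$$
For polynomially bounded integer $\theta$, Theorem 3 of [8] gives ratio $1$ in polynomial time when $P_{BLM}$ can be solved exactly. It gives a constant ratio when $P_{BLM}$ has a constant-factor approximation. GLPG also outputs a feasible $\alpha$, whereas our lower bounds apply to the value alone.

## 4 Main Result

### 4.1 Assumptions

The assumptions below restrict the instances, so they strengthen the lower bounds.

**Assumption 1 (Simple Instance).** Every item lies in some decision, $\theta\in\{0,1\}^d$, and the optimal decision is unique.

**Assumption 2 (Compact Extended Formulation).** The input includes a rational linear system of encoding size $\mathrm{poly}(d)$ with $\operatorname{conv}(\mathcal X)=\{x:\exists z,\ Ax+Bz\le b\}$.

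**Assumption 3 (Totally Unimodular Description).** The input includes a totally unimodular matrix $A$ and an integer vector $b$, of size $\mathrm{poly}(d)$, with $\operatorname{conv}(\mathcal X)=\{x\ge0:Ax=b\}$.

Either of the last two assumptions makes $P_{LM}$ polynomial. The compactness assumption of [8] is written in the form of Assumption 3, without unimodularity. For spanning trees, one of its intended examples, it has to be read as Assumption 2 [19]. We treat both readings.

The zero entries of $\theta$ are immaterial. Replacing $\theta$ by $M\theta+\mathbf 1$, with $M$ a large polynomial in $d$, multiplies each gap by a factor in $[M-d,M+d]$. It therefore multiplies $C(\theta)$ by $(1+O(d/M))/M$. So Theorems 1 and 2 also hold for positive integer means, with an inverse polynomial additive error.

### 4.2 Main Result

**Theorem 1.** Consider instances satisfying Assumptions 1 and 2.

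(i) For every $c>0$, achieving ratio $(\ln d)^c$ is NP-hard.

(ii) For every $\gamma\in(0,1)$, no polynomial-time algorithm has ratio $2^{(\ln d)^\gamma}$, unless NP has quasi-polynomial-time algorithms.

The second theorem concerns a classical structure. Bipartite matchings, to which [8] applies, are described by the incidence matrix of a bipartite graph. Transposing this matrix gives the stable sets.

**Theorem 2.** Consider instances satisfying Assumptions 1 and 3.

(i) Achieving ratio $1$ is NP-hard.

(ii) Given an $n$-vertex graph and an integer $k$, one call to a ratio-$K$ algorithm in dimension $\mathrm{poly}(n)$ estimates the largest number of edges on $k$ vertices within a factor $9K$.

Both statements also hold for instances satisfying Assumption 1 in which $\mathcal X$ is the family of stable sets of a bipartite graph.

Manurangsi [18, Theorem 1] proves the following. Suppose that for every $\eta>0$, 3SAT has no $O(2^{n^{1-\eta}})$-time algorithm. Then for every $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have density at most $2^{-(\log_2n)^{1-\varepsilon}}$. Under that hypothesis, Theorem 2(ii) excludes ratio $2^{(\ln d)^\gamma}$ for every $\gamma<1$.

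Steps 1 to 3 prove Theorem 1, and Step 4 proves Theorem 2. The difficulty in Theorem 1 is that some decisions will encode the satisfying assignments of a formula. We must nevertheless describe $\operatorname{conv}(\mathcal X)$ exactly, without knowing whether such assignments exist.

### 4.3 Step 1: A Relaxation Whose Vertices Are Integral or Flat

Let $\varphi$ be a 3-CNF formula with $n$ variables. Let $r\ge2$ be the least integer with $r^r\ge n$. Let $h\ge16$ be a power of two, which will control the gap, and let $q$ be the least power of two with $q\ge14r^2h^2$. Define
$$\Omega=\mathbb F_q^r,\qquad N=q^r,\qquad\kappa=\frac{r^2}{q}\le\frac1{14h^2}.$$

A *line* is an axis-parallel line of $\Omega$. A function on a line has *low degree* if it is a polynomial of degree less than $r$ in the free coordinate. A *window* is a union of three lines, not necessarily distinct. Any three points lie in a window.

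Fix $H\subset\mathbb F_q$ of size $r$, and assign the variables of $\varphi$ to distinct points of $H^r$. A variable is read as true when the value at its point is nonzero. For a window $W$, call $g:W\to\mathbb F_q$ *admissible* if it has low degree on every line in $W$ and satisfies every clause whose points all lie in $W$.

A *witness* is a function $\psi:\Omega\to\mathbb F_q$ that is admissible on every window. A witness yields a satisfying assignment. Conversely, interpolating a satisfying assignment on $H^r$ yields a witness.

Let $\mathcal Z$ be the set of families $\mu=(\mu_W)_W$ such that:

- each $\mu_W$ is a probability distribution on the admissible functions on $W$;
- any $\mu_W$ and $\mu_{W'}$ have the same marginal on $W\cap W'$.

There are at most $N^3$ windows, each with at most $q^{3r}=N^3$ admissible functions. So $\mathcal Z$ is a possibly empty polytope, defined by $\mathrm{poly}(N)$ equations and nonnegativity constraints. A witness $\psi$ gives the family of point masses $\delta_\psi\in\mathcal Z$.

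Put $V=\Omega\times\mathbb F_q$, and define $p(\mu)\in[0,1]^V$ by $p_{y,a}(\mu)=\mu(g(y)=a)$. Then $|p(\mu)|=N$.

**Proposition 1.** Every vertex $\mu$ of $\mathcal Z$ either equals $\delta_\psi$ for a witness $\psi$, or satisfies $\|p(\mu)\|^2\le N/h^2$.

We call vertices of the second kind *flat*. The ingredients are known: low-degree extensions [1], locally consistent distributions [21], their combination in no-signaling proofs [14], and conditioning on an answer [10]. Hardness of norm maximization over polytopes is also known [3, 4]. Such hardness requires flatness only on negative instances. We need to classify the vertices on positive instances as well.

### 4.4 Step 2: Absorbing the Flat Vertices

Let $d=2Nq$. We write decisions as $x=(\mathbf 1-u,v)$ with $u,v\in\{0,1\}^V$, and use $(u,v)$ as coordinates. Define
$$\begin{aligned}
P_0&=\{(0,0)\},\\
P_1&=\{(u,v)\in[0,1]^V\times[0,1]^V:\ |u|\ge N/2,\ |v|\le N/h\},\\
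P_2&=\{(u,v)\in[0,1]^V\times[0,1]^V:\ |u|\ge hN/4,\ |v|\le hN\}.
\end{aligned}$$
For $\sigma\in\mathbb F_q$, let $p^\sigma_{y,a}=p_{y,a+\sigma}$ and
$$Q_\sigma=\{(p^\sigma(\mu),p^\sigma(\mu)):\mu\in\mathcal Z\}.$$

The set $\mathcal X$ consists of the $0/1$ points of $P_0\cup P_1\cup P_2$, together with the *witness decisions* $(p^\sigma(\delta_\psi),p^\sigma(\delta_\psi))$ for all witnesses $\psi$ and all $\sigma$.

**Proposition 2.** We have
$$\operatorname{conv}(\mathcal X)=\operatorname{conv}\Big(P_0\cup P_1\cup P_2\cup\bigcup_\sigma Q_\sigma\Big).$$
An extended formulation of this polytope can be computed from $\varphi$ in time $\mathrm{poly}(d)$.

The reason is that flat vertices land in $\operatorname{conv}(P_1\cup P_2)$. The closest precedent is due to Fiorini, Huynh and Weltge [11], who give compact formulations for formula-defined sets that meet every face of the cube of some fixed dimension. Our witness decisions are instead far from all ordinary decisions, which is what creates a gap.

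### 4.5 Step 3: Evaluating the Graves-Lai Constant

Let $\theta$ equal $1$ on the first block of items and $0$ on the second. Then $\Delta_x=|u|$, Assumption 1 holds, and $\mathcal I$ is the second block.

**Proposition 3.** If $\varphi$ is satisfiable, then $C(\theta)=q/4$. Otherwise, $C(\theta)=4q/h$.

An algorithm with ratio $K\le h/32$ therefore decides $\varphi$, since $4Kq/h+1\le q/8+1<q/4$. It remains to choose $h$. Note that $\ln d=O(r\ln(rh))$ and $r\ln r=O(\ln n)$.

For part (i), take $h\in[r^{2c+1},2r^{2c+1})$. Then $d=\mathrm{poly}(n)$. For large $n$ we have $\ln d\le r^2$, so $(\ln d)^c\le h/r\le h/32$.

For part (ii), fix $a>\max(1,\gamma/(1-\gamma))$ and take $h=2^{\lceil(\ln n)^a\rceil}$. Then $\ln d=O((\ln n)^{a+1})$, so the reduction takes quasi-polynomial time and $(\ln d)^\gamma=o(\ln h)$. This proves Theorem 1.

The instance also shows directly why $P_{BLM}$ is hard. The maximum of $|v|$ subject to $|u|\le N$ equals $N$ when $\varphi$ is satisfiable. Otherwise it is $N/h$, even if the budget is relaxed to $|u|<hN/4$.

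### 4.6 Step 4: Removing the Auxiliary Variables

This step uses a separate construction. Let $\mathcal E$ be a nonempty list of subsets of $[n]$, with repetitions allowed, and let $k\ge1$ be an integer. Put
$$f(S)=\#\{e\in\mathcal E:e\subset S\},\qquad\rho=\max_{S\subset[n]}\frac{f(S)}{(k+|S|)^2}.$$
A single constraint of $P_{GL}$ can encode this ratio, but may have little effect on $C(\theta)$. We therefore use many copies of $\mathcal E$, any two of which share at most one ground element.

Let $q\ge n$ be a power of two, view $[n]$ as a subset of $\mathbb F_q$, and let $J$ be the set of the $q^2$ affine functions on $\mathbb F_q$. Define a bipartite graph with sides
$$U=\Big(\bigcup_{e\in\mathcal E}e\times\mathbb F_q\Big)\sqcup(J\times[k]),\qquad U'=J\times\mathcal E.$$
The vertex $(j,e)\in U'$ is adjacent to $(i,j(i))$ for each $i\in e$, and to all of $\{j\}\times[k]$. No vertex is isolated. Let $M$ be the number of edges.

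In the *stable set instance*, the items are the vertices and the decisions are the stable sets.

In the *equality instance*, each item of $U'$ is replaced by $L=Mq^2(k+n)^2$ copies that are always selected together. Each edge also gets a slack item, selected exactly when neither endpoint is.

In both instances, $\theta$ equals $1$ on $U$ and $0$ elsewhere.

**Proposition 4.** Both instances satisfy Assumption 1, and the equality instance satisfies Assumption 3. With $\Lambda=kq^2$ for the first instance and $\Lambda=Lkq^2$ for the second,
$$\Lambda\rho\le C(\theta)\le(1+n/q)^3\Lambda\rho.$$

Two choices of $\mathcal E$, given in Section 7.6, then prove Theorem 2.

## 5 Conclusion

A compact description of $\operatorname{conv}(\mathcal X)$ makes it easy to find the best decision, but not to approximate the cost of optimal exploration. An extension of GLPG to new structures must use a further property, such as the budget routine, and total unimodularity cannot replace it. We have not proved hardness within a polynomial factor. Under Assumption 3, our large gaps rely on the hardness of densest $k$-subgraph.

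## 6 Additional Result

A policy might have low regret without solving $P_{GL}$. We rule this out for policies with small total computation, a resource also studied in [15, 20]. A bound on the time per round alone would let a policy spread an exponential computation over exponentially many rounds, and we claim nothing about such policies.

A *batched policy* receives $T$ and the description of $\mathcal X$. It repeatedly names a decision and a number of rounds, and gets the empirical means of the observed items. It is *efficient* if it is a randomized algorithm with total running time $\mathrm{poly}(d,\ln T)$, including the digits it reads. It is *$K$-competitive* on a class of sets if there is a constant $a\ge1$ such that
$$R(T,\theta)\le K\,C(\theta)\ln T+d^a(\ln T)^{1-1/a}$$
for every set in the class, every $\theta\in\{0,1,2\}^d$ and every $T\ge3$.

**Theorem 3.** Consider sets with $d\ge2$ that cover all items and satisfy Assumption 2.

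(i) Unless $\mathrm{NP}\subset\mathrm{BPP}$, there is no $c$ for which an efficient batched policy is $(\ln d)^c$-competitive on all such sets.

(ii) Suppose that on some subclass, for all $\theta\in\{0,1,2\}^d$, a feasible solution of $P_{GL}$ of cost at most $C(\theta)+\delta$ can be computed in time $\mathrm{poly}(d,1/\delta)$. Then an efficient batched policy is $1$-competitive on that subclass.

Part (ii) is a standard estimate-and-verify scheme in the style of [16]. It shows that the benchmark in part (i) is attainable with a solver of the kind sought in [8].

## 7 Proofs

### 7.1 Technical Lemma: Zeros of Local Families

A *local family of order $k$* assigns a distribution to each union $W$ of $k$ lines. This distribution is on functions $g:W\to\mathbb F_q$ of low degree on every line in $W$, and marginals agree on intersections. An event that depends only on a subset of some such $W$ thus has a well-defined probability.

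Every $\mu\in\mathcal Z$ is a local family of order 3. Taking the difference of two independent samples on each $W$ gives a local family of the same order. So does subtracting a fixed function that has low degree on all lines. Conditioning a family of order 3 on an event $g(y)=a$ of positive probability gives a family of order 1.

**Lemma 1.** Let $\nu$ be a local family of order $k$, and let $y,y'$ be independent uniform points of $\Omega$.

(a) For every line $\ell$ and every set $A$ contained in a union of $k-1$ lines,
$$\nu(g=0\text{ on }A\cup\ell)\ge\mathbb E_y\,\nu(g=0\text{ on }A\cup\{y\})-\kappa.$$

(b) If $k=3$, then $\mathbb E_{y,y'}\,\nu(g(y)=0,\ g(y')\ne0)\le\kappa$.

**Proof.** (a) Write $F(B)=\nu(g=0\text{ on }A\cup B)$. A nonzero low-degree function on a line has fewer than $r$ zeros. Hence, for every line $\ell'$,
$$F(\ell')\ge\mathbb E_{z\in\ell'}F(\{z\})-r/q.$$
Also, $F(\{z\})\ge F(\ell')$ whenever $z\in\ell'$.

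Order the $r$ directions, starting with that of $\ell_1=\ell$. Let $z_j$ be uniform on $\ell_j$, and let $\ell_{j+1}$ be the line through $z_j$ in the next direction. Alternating the two inequalities gives $F(\ell)\ge\mathbb EF(\{z_r\})-r^2/q$. Every coordinate has been resampled, so $z_r$ is uniform on $\Omega$.

(b) Let $z_j$ take its first $j$ coordinates from $y'$ and the others from $y$. Thus $z_0=y$ and $z_r=y'$. Let $\ell_j$ be the line in direction $j$ containing $z_{j-1}$ and $z_j$. The set $\{y\}\cup\ell_j$ lies in a window, so
$$\nu(g(y)=0,\ g(z_j)\ne0)\le\nu(g(y)=0,\ g(z_{j-1})\ne0)+\nu(g(z_{j-1})=0,\ g|_{\ell_j}\not\equiv0).$$
Given $\ell_j$, the point $z_{j-1}$ is uniform on it. The last term therefore has expectation at most $r/q$. Summing over $j=1,\dots,r$ proves the claim. ∎

### 7.2 Proof of Proposition 1

Let $\mu$ be a vertex, let $p=p(\mu)$, and suppose that $\|p\|^2>N/h^2$. Then
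$$\mathbb E_y\sum_ap_{y,a}^2>14\kappa.\tag{1}$$

*Choosing a value to condition on.* For $p_{y,a}>0$, define
$$\beta_{y,a}=\mathbb E_{y'}\sum_b\mu\big(g(y')=b\mid g(y)=a\big)^2\le1.$$
Lemma 1(b), applied to the difference of two independent samples from $\mu$, gives
$$\mathbb E_y\sum_ap_{y,a}^2(1-\beta_{y,a})\le\kappa.$$
So the pairs with $\beta_{y,a}\le3/4$ contribute at most $4\kappa$ to the left side of (1). The pairs with $p_{y,a}<10\kappa$ contribute at most $10\kappa$. Hence some pair $(y^*,a^*)$ satisfies
$$p_{y^*,a^*}\ge10\kappa,\qquad\beta_{y^*,a^*}>3/4.$$
Let $\mu'$ be the family of order 1 obtained by conditioning on $g(y^*)=a^*$.

*Decoding a global function.* Apply Lemma 1(a), with $A=\emptyset$, to the difference of two independent samples from $\mu'$. For every line $\ell$,
$$\sum_g\mu'_\ell(g)^2\ge\beta_{y^*,a^*}-\kappa>1/2.$$
So some low-degree function $\psi_\ell$ has $\mu'_\ell(\psi_\ell)>1/2$.

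For $y\in\ell$, the value $\psi_\ell(y)$ has probability greater than $1/2$ under $\mu'$. It therefore does not depend on the line $\ell$ through $y$. This defines a function $\psi:\Omega\to\mathbb F_q$ of low degree on every line, with
$$\mu(g(y)=\psi(y))>p_{y^*,a^*}/2\ge5\kappa\qquad\text{for all }y.\tag{2}$$

*Showing that every window gives positive mass to $\psi$.* Let $\nu$ be the family describing $g-\psi$ under $\mu$, and let $W=\ell_1\cup\ell_2\cup\ell_3$. Three applications of Lemma 1(a) replace the lines, one at a time, by independent uniform points $y_1,y_2,y_3$. A union bound inside a window containing these points, Lemma 1(b), and (2) then give
$$\begin{aligned}
\mu_W(\psi|_W)&\ge\mathbb E\,\nu\big(g(y_1)=g(y_2)=g(y_3)=0\big)-3\kappa\\
&\ge\mathbb E\,\nu(g(y_1)=0)-\sum_{i=2}^3\mathbb E\,\nu\big(g(y_1)=0,\ g(y_i)\ne0\big)-3\kappa\\
&>5\kappa-2\kappa-3\kappa=0.
\end{aligned}$$

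Thus $\psi$ is admissible on every window, so it is a witness. For small $\tau>0$, the family $(1+\tau)\mu-\tau\delta_\psi$ is nonnegative and satisfies the equations of $\mathcal Z$. The vertex $\mu$ is a proper convex combination of this family and $\delta_\psi$. Hence $\mu=\delta_\psi$. ∎

### 7.3 Proof of Proposition 2

The inclusion $\subset$ is immediate. Each of $P_1,P_2$ is a product of two cubes, each cut by one cardinality constraint with an integer bound. Their vertices are therefore $0/1$ points and lie in $\mathcal X$.

Shifts preserve both $|p|$ and $\|p\|$. By Proposition 1, it remains to show that
$$p\in[0,1]^V,\quad|p|=N,\quad\|p\|^2\le N/h^2\quad\Longrightarrow\quad(p,p)\in\operatorname{conv}(P_1\cup P_2).$$

Write $p=a+b$, where $a$ keeps the entries larger than $1/h$ and $b$ keeps the others. Then $|a|\le h\|p\|^2\le N/h$, so $|b|\ge N/2$. Define
$$(u^1,v^1)=\Big(a+\frac{h}{2(h-1)}\,b,\ a\Big),\qquad(u^2,v^2)=\Big(a+\frac h2\,b,\ a+hb\Big).$$
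All entries lie in $[0,1]$, since $a$ and $b$ have disjoint supports and $hb\le\mathbf 1$. Furthermore,
$$|u^1|\ge|a|+|b|/2\ge N/2,\qquad|v^1|\le N/h,\qquad|u^2|\ge hN/4,\qquad|v^2|\le hN.$$
Hence $(u^i,v^i)\in P_i$ for $i=1,2$, and
$$(p,p)=\Big(1-\frac1h\Big)(u^1,v^1)+\frac1h(u^2,v^2).$$

For the formulation we use Balas's construction [2]. Give each of the $q+3$ pieces its own variables and a nonnegative multiplier, with the multipliers summing to one. Scale the right-hand side of each piece's system by its multiplier, and let $(u,v)$ be the sum of the pieces' projections.

In each scaled system, all variables lie between zero and the multiplier. So a zero multiplier contributes nothing, and an empty piece forces its multiplier to be zero. The resulting system describes the convex hull of the union and has size $\mathrm{poly}(d)$. ∎

### 7.4 Proof of Proposition 3

Let $\rho$ be the maximum of $|v|/|u|^2$ over the suboptimal decisions. The maximum is $4/(hN)$ on $P_1$ and $16/(hN)$ on $P_2$. Witness decisions have ratio $1/N$. As $h\ge16$, we get $\rho=1/N$ if $\varphi$ is satisfiable and $\rho=16/(hN)$ otherwise. We show that $C(\theta)=\rho Nq/4$.

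*Upper bound.* Partition $V$ into $q/h$ sets of size $hN$. For each set, choose a decision of $P_2$ with $|u|=hN/4$ whose $v$ is the indicator of that set. Give each of these decisions weight $\rho$. Then $w_i=\rho$ on $\mathcal I$, which is feasible by the definition of $\rho$. The cost is $\rho Nq/4$.

*Lower bound.* The set $V$ is partitioned by the supports of $v$ in decisions attaining $\rho$. If $\varphi$ is satisfiable, take the $q$ shifts of one witness. Otherwise, take the decisions just used.

For each such decision and every feasible $\alpha$, the Cauchy-Schwarz inequality gives
$$\sum_{i:v_i=1}w_i\ge\frac{|v|^2}{\sum_{i:v_i=1}1/w_i}\ge\frac{|v|^2}{|u|^2}=\rho|v|.$$
Summing over the partition, $\sum_{i\in\mathcal I}w_i\ge\rho Nq$. Every decision satisfies $|u|\ge|v|/4$, so
$$\sum_x\alpha_x\Delta_x\ge\frac14\sum_{i\in\mathcal I}w_i\ge\frac{\rho Nq}4.\qquad∎$$

### 7.5 Proof of Proposition 4

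*The assumptions.* The gap of a stable set is the number of vertices of $U$ it omits. Every vertex of $U'$ has a neighbor, so $U$ is the unique optimum. The stable sets $U$, $U'$ and $\emptyset$ cover all items, and $\mathcal I$ consists of the items outside $U$.

The equality instance is the set of nonnegative integer solutions of
$$x_u+x_{u',1}+x_{uu'}=1\quad\text{for each edge }uu',\qquad x_{u',l}-x_{u',1}=0\quad\text{for }u'\in U',\ 2\le l\le L.$$
After negating the columns of $U$, each row has one $+1$ and one $-1$ outside the slack columns. The slack columns are unit vectors. The matrix is therefore totally unimodular. The nonnegative real solutions form a bounded set, so Assumption 3 holds.

*Lower bound.* Let $\alpha$ be feasible for the stable set instance. Let $W_j$ be the total weight of the decisions that meet $\{j\}\times\mathcal E$. These decisions omit all of $\{j\}\times[k]$, so the cost is at least $k\sum_jW_j$.

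Let $S$ attain $\rho$. Take the vertices $(j,e)$ with $e\subset S$, together with all vertices of $U$ adjacent to none of them. This stable set has gap at most $k+|S|$. It contains $f(S)$ items of $\mathcal I$, each with $w_i\le W_j$. Its constraint forces $W_j\ge\rho$, so $C(\theta)\ge kq^2\rho$.

In the equality instance there are $Lf(S)$ such items, and the bound is multiplied by $L$.

*Upper bound.* We first show that every stable set $x$, with $D=x\cap U'$, satisfies
$$|D|\le\rho\Delta_x^2.\tag{3}$$
Suppose that $t$ functions $j$ occur in $D$. For each of them, let $S_j$ be the union of the sets $e$ with $(j,e)\in D$. Put $s_j=|S_j|$, $\Gamma_j=\{(i,j(i)):i\in S_j\}$ and $s=|\bigcup_j\Gamma_j|$. Then $\Delta_x\ge tk+s$.

Two of the sets $\Gamma_j$ share at most one point. Counting ordered pairs and using inclusion-exclusion gives
$$\sum_js_j(s_j-1)\le s(s-1),\qquad\sum_js_j\le s+\binom t2.$$
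Hence $\sum_js_j^2\le s^2+\binom t2$. Since also $s_j\le s$,
$$|D|\le\rho\sum_j(k+s_j)^2\le\rho\Big(tk^2+2kts+s^2+\binom t2\Big)\le\rho(tk+s)^2.$$
This proves (3).

In the stable set instance, (3) shows that weight $\rho$ on the decision $U'$ is feasible. Its cost is $\rho|U|\le(1+n/q)kq^2\rho$.

In the equality instance, put weight $\alpha_1=L\rho+\sqrt{L\rho M}$ on $U'$ and weight $\alpha_0=M+\sqrt{L\rho M}$ on $\emptyset$. A suboptimal decision has $\Delta_x\ge1$, so the left side of its constraint is at most
$$\frac{L|D|}{\alpha_1}+\frac M{\alpha_0}\le\Big(\frac{L\rho}{\alpha_1}+\frac M{\alpha_0}\Big)\Delta_x^2=\Delta_x^2.$$
The cost is $(\sqrt{L\rho}+\sqrt M)^2|U|$. Since $\rho\ge(k+n)^{-2}$, we have $M\le L\rho/q^2$. The cost is therefore at most $(1+n/q)^3Lkq^2\rho$. ∎

### 7.6 Proof of Theorem 2

Let $G$ be a graph on $[n]$ with at least one edge, and let $2\le k\le n$. Write $e(S)$ for the number of edges inside $S$. Put $\tau=(k+n)^{-2}$, and let $q$ be the least power of two with $q\ge8n/\tau$.

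Then $\Lambda\rho\ge q^2\tau\ge q$. By Proposition 4, the output of a ratio-$K$ algorithm on either instance satisfies
$$\rho\le\hat C/\Lambda\le K(1+n/q)^4\rho\le K(1+\tau)\rho.\tag{4}$$

(i) Let $\mathcal E$ consist of the edges of $G$, $3k+1$ copies of each singleton, and $\binom k2$ copies of the empty set. With $s=|S|$,
$$(k+s)^2-f(S)=\frac{(s-k)(s-k-1)}2+\Big(\binom s2-e(S)\Big).$$
Both terms are nonnegative integers. They vanish together exactly when $S$ is a clique of size $k$ or $k+1$. So $\rho=1$ if $G$ has a $k$-clique, and $\rho\le1-\tau$ otherwise. For $K=1$, (4) distinguishes the two cases.

(ii) Let $\mathcal E$ consist of the edges of $G$, and let $D_k=\max_{|S|=k}e(S)$. Sets of size at most $k$ have $e(S)\le D_k$. For $s=|S|>k$, averaging over the $k$-subsets of $S$ gives
$$e(S)\le D_k\frac{s(s-1)}{k(k-1)}\le\frac{2D_ks^2}{k^2}.$$
Thus $D_k/(4k^2)\le\rho\le2D_k/k^2$. By (4) and $\tau\le1/16$, the number $4k^2\hat C/\Lambda$ lies in $[D_k,9KD_k]$.

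Both reductions take polynomial time. ∎

### 7.7 Proof of Theorem 3

Fix $d$ decisions that cover all items; they can be found by linear maximization. For any $\lambda\in\{0,1,2\}^d$, nonzero gaps lie in $[1,2d]$. Weight $d$ on each covering decision is therefore feasible, and $C(\lambda)\le2d^3$.

**(i)** Take the instance used for Theorem 1(i), and let $K=(\ln d)^c$. For large $n$ we have $h\ge rK\ge20000K$. Suppose that an efficient batched policy is $K$-competitive.

Choose $T=2^{d^b}$ with a large constant $b$. Then the second term of the regret bound is at most $\ln T$, and $R(T,\lambda)\le\sqrt T/2$ for all $\lambda\in\{0,1,2\}^d$. Consider the event
$$E=\Big\{\sum_{t=1}^T\Delta_{x(t)}\ge\frac{q\ln T}{800}\Big\},$$
where gaps are measured under $\theta$.

If $\varphi$ is unsatisfiable, Proposition 3 gives $R(T,\theta)\le(5Kq/h)\ln T$. By Markov's inequality, $\mathbb P_\theta(E)\le4000K/h\le1/5$.

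If $\varphi$ is satisfiable, the shifts of a witness partition the second block into sets $S_\sigma$ of size $N$. Let $M_\sigma$ be the total number of observations of items in $S_\sigma$, and define
$$B_\sigma=\{M_\sigma\le(\ln T)/100\},\qquad\lambda^\sigma=\theta+2\cdot\mathbf 1_{S_\sigma}.$$
Under $\lambda^\sigma$, the corresponding witness decision has mean reward $Nq+N$. A decision that misses $S_\sigma$ has mean reward at most $Nq$. On $B_\sigma$ at least $T/2$ rounds miss $S_\sigma$, so $\mathbb P_{\lambda^\sigma}(B_\sigma)\le T^{-1/2}$.

We now use the usual change of measure [12]. Stop the experiment as soon as it selects a decision that would take the count of these observations above $(\ln T)/100$, before the rewards are seen. The stopped experiment determines $B_\sigma$. Each observation in $S_\sigma$ contributes $4$ to the Kullback-Leibler divergence between $\theta$ and $\lambda^\sigma$, and other observations contribute nothing. Data processing gives
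$$\mathbb P_\theta(B_\sigma)\frac{\ln T}2-\ln2\le\frac{\ln T}{25}.$$
Hence $\mathbb P_\theta(B_\sigma)\le1/10$. With probability at least $4/5$, fewer than half of the events $B_\sigma$ occur. Since $\sum_t\Delta_{x(t)}\ge\frac14\sum_\sigma M_\sigma$, we get $\mathbb P_\theta(E)\ge4/5$.

The vector $\theta$ is known and batch means are Gaussian. The digits read by the policy can therefore be sampled in time $\mathrm{poly}(d,\ln T)=\mathrm{poly}(n)$, with total variation error at most $1/10$. Simulating the policy and testing $E$ places 3SAT in BPP.

**(ii)** Consider a phase whose decisions are fixed at its start, with sample counts $n_i$ and empirical means $\hat\theta_i$. Put $\|z\|_n^2=\sum_in_iz_i^2$. Gaussian concentration gives
$$\mathbb P\big(\|\hat\theta-\theta\|_n\ge\sqrt d+\sqrt s\big)\le e^{-s}.\tag{5}$$
Let $\mathrm{Estimate}(s)$ play each covering decision $\lceil5(\sqrt d+\sqrt s)^2\rceil$ times and round the means to $\{0,1,2\}$. By (5), it returns $\theta$ with probability at least $1-e^{-s}$.

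Set
$$s=\sqrt{\ln T},\qquad\beta=\sqrt d+\sqrt s,\qquad L=(\beta+\sqrt d+\sqrt{\ln T})^2=\ln T+O\big(d(\ln T)^{3/4}\big).$$
The policy has three phases and is truncated at round $T$.

1. Compute $\lambda=\mathrm{Estimate}(s)$. Solve $P_{GL}$ for $\lambda$ with accuracy $1/\ln T$, obtaining $\alpha$. Discard the weights on $\lambda$-optimal decisions, which do not affect feasibility.
2. Play each $x$ for $\lceil L\alpha_x\rceil$ rounds. For each $i\notin\mathcal I(\lambda)$, play a $\lambda$-optimal decision containing $i$ for $\lceil L\rceil$ rounds.
3. If the data of phase 2 satisfy $\|\hat\theta-\lambda\|_n\le\beta$, commit to a $\lambda$-optimal decision. Otherwise, commit to a decision that is optimal for $\mathrm{Estimate}(\ln T)$.

Suppose that some $\lambda$-optimal decision is not $\theta$-optimal. We claim that $\|\theta-\lambda\|_n\ge\sqrt L$ in phase 2. This is clear if $\theta$ and $\lambda$ differ outside $\mathcal I(\lambda)$. Otherwise, a $\theta$-optimal decision $x$ satisfies
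$$\Delta_x(\lambda)<\sum_{i\in\mathcal I(\lambda)}x_i(\theta_i-\lambda_i)\le\|\theta-\lambda\|_n\,\frac{\Delta_x(\lambda)}{\sqrt L},$$
by the Cauchy-Schwarz inequality and the feasibility of $\alpha$. This proves the claim.

In that situation, the test passes only if $\|\hat\theta-\theta\|_n\ge\sqrt d+\sqrt{\ln T}$. By (5), the policy commits to a suboptimal decision with total probability at most $2/T$, which costs at most $4d$.

Phase 1 costs $\mathrm{poly}(d)\sqrt{\ln T}$. When $\lambda=\theta$, phase 2 costs at most $LC(\theta)+\mathrm{poly}(d)$. The event that $\lambda\ne\theta$ or the test fails has probability at most $2e^{-s}$, and exploration never costs more than $\mathrm{poly}(d)\ln T$. As $e^{-s}\ln T$ is bounded,
$$R(T,\theta)\le C(\theta)\ln T+\mathrm{poly}(d)(\ln T)^{3/4}.$$
Finally, performing the roundings and the test with $\mathrm{poly}(d,\ln T)$ digits changes their outcomes with probability at most $1/T$. So the policy is efficient and $1$-competitive. ∎
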